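# THE PRICE OF INDIFFERENCE AND OF STAYING SINGLE

Claude

*Autonomous unpublished manuscript*

The stable matchings of $n$ men and $n$ women are described by $O(n^2)$ linear inequalities when preferences are strict and everyone marries. Suppose instead that $k$ people may have ties and $s$ people of each sex may stay single, and that a matching is blocked only by two married people who strictly prefer each other to their spouses. For fixed $k$ and $s$, not both zero, we show that an exact linear description needs $n^{k+2s+2-o(1)}$ inequalities in the worst case, even with auxiliary variables. This exponent is best possible. Under the Strong Exponential Time Hypothesis, it is also the exact exponent of the time needed to find an optimal matching for polynomially bounded integer values.

stable matching * ties * extended formulations * lower bounds

## 1. Introduction

Vande Vate [18] showed that the optimal stable marriage problem is a linear program with $O(n^2)$ constraints. He raised two ways in which one might go further. One is to let people be indifferent between mates, which he left open. The other is to let people stay single. For this he wrote down a natural system of inequalities, and reported an example of Cameron showing that it can have fractional extreme points.

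With unrestricted ties the optimal stable marriage problem is NP-hard (Manlove et al. [15]). For the related problem of finding a largest stable matching with ties and incomplete lists, Miyazaki and Tamaki [17] recently gave a single-exponential algorithm. Closest to our subject, Marx and Schlotter [16] proved that the latter problem is W[1]-hard in the number of ties. On the polyhedral side, Bauckholt and Sanità [3] studied the diameter of the stable marriage polytope with ties, and Avis and Tiwary [1] proved that a polytope encoding all roommates instances at once has no small formulation. These results do not determine what a few exceptions cost. For example, they leave open whether a quadratic formulation survives a single tie.

There is an obvious way to handle a few exceptions: try every choice of the single people and every relevant way of breaking the ties, and use one copy of Vande Vate's program for each case. With $k$ indifferent people and $s$ singles of each sex, this takes $O(n^{k+2s+2})$ inequalities. We prove that, for fixed $k$ and $s$, no exact linear formulation has a smaller worst-case exponent. Thus one tie, of length linear in $n$, in one man's list can raise the size from $O(n^2)$ to $n^{3-o(1)}$. Allowing one man and one woman to stay single, in Vande Vate's sense, can raise it to $n^{4-o(1)}$ even when all lists are strict.

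These bounds are unconditional, and they allow the formulation to depend arbitrarily on the preferences. The same construction gives a matching bound on running time under the Strong Exponential Time Hypothesis.

The difficulty is to make the costs multiply. The exceptional people offer about $n^{k+2s}$ choices, and each choice leaves a problem of size about $n^2$. We must prevent a formulation from sharing work among these problems, although they have the same $n^2$ variables. We do this with a market that runs through nearly $n^2$ stages and displays, at every stage, a short encoding of what the exceptional people chose.

Several tools are borrowed. Encoding implications in preference lists goes back to Blair [4], Irving and Leather [11] and Gusfield et al. [9]. We count inequalities by the covering method of Yannakakis [20], using the quadratic inequalities of Fiorini et al. [6] and a lemma of Kaibel and Weltge [12]. Kwan, Sauermann and Zhao [13] first showed that a polytope of very low dimension can need almost as many inequalities as it has vertices, and our short encodings exploit the same phenomenon. The running-time bound uses the split-and-list idea of Williams [19].

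## 2. A disjunctive formulation

A *market* consists of $n$ men and $n$ women, each of whom ranks all members of the opposite sex, possibly with ties. In a *$(k,\ell)$-market*, at most $k$ people have ties and no tie has more than $\ell$ members.

A matching need not marry everyone. A man and a woman *block* it if both are married and each strictly prefers the other to his or her spouse. A matching is *stable* if no pair blocks it. For perfect matchings this is the usual notion of weak stability. For strict preferences, the stable matchings in this sense are exactly the integer solutions of the system (13)–(16) of [18]. They are also called internally stable [14].

Let $P_s$ be the convex hull of the incidence vectors of the stable matchings with at least $n-s$ couples. Vande Vate's theorem [18, Theorem 1] states that, for strict preferences, $P_0$ is described by the equations requiring each person to have one spouse, together with the $2n^2$ inequalities

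$$x(m,w)\ge 0,\qquad \sum_{i:\ m>_w i}x(i,w)\ \le \sum_{j:\ j>_m w}x(m,j). \tag{1}$$

Here $a>_z b$ means that $z$ prefers $a$ to $b$.

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least $f$ such that $P$ is an affine image of a polyhedron defined by $f$ inequalities and any number of equations. It does not increase on passing to a face or to an affine image. Logarithms are to base 2, and throughout we write

$$K=k+2s,\qquad E=n^2\,\ell^k\binom ns^2 .$$

**Lemma 1.** *If $s\le n/3$, then every $(k,\ell)$-market satisfies $\operatorname{xc}(P_s)\le 6E$.*

**Proof.** Number the members of each tie. For $1\le j\le\ell$, form the $j$th *refinement* of a list by putting the $j$th member of each tie, if there is one, at the front of that tie and ordering its other members arbitrarily.

A matching that is stable for some choice of refinements is stable in the original market. Conversely, given a stable matching, choose for each married person a refinement that puts the spouse at the front of his or her tie, if the spouse is in one. No one acquires a new mate preferred to the spouse, so the matching stays stable.

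Thus $P_s$ is the convex hull of polytopes of the form (1), one for each choice of refinements and of single people. The number of choices is at most
$$\ell^k\sum_{j\le s}\binom nj^2\le 2\ell^k\binom ns^2 .$$
By Balas [2], the convex hull of nonempty polytopes with $f_1,f_2,\dots$ inequalities has extension complexity at most $\sum_i(f_i+1)$. Since $2n^2+1\le 3n^2$, the lemma follows. □

## 3. A family of markets

We first describe the polytope that our markets will contain. Let $K\ge1$, and let $R$, $q$ and $h$ be positive integers. Take disjoint finite sets $D_1,\dots,D_K$ with union $D$. For each $\sigma\in\{1,\dots,K\}$, take a nonempty family $\mathcal A_\sigma$ of $h$-element subsets of $D_\sigma$. Put

$$\mathcal A=\{A_1\cup\dots\cup A_K: A_\sigma\in\mathcal A_\sigma\},\qquad T=\{0,\dots,R-1\}^2,$$
$$\mathcal S=\{S\subseteq D:|S|\le q\},\qquad B=|\mathcal S|.$$

For $t\in T$ and $A\in\mathcal A$, define $z^{t,A}\in\{0,1\}^{T\times\mathcal S}$ by

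$$z^{t,A}(t',S)=1\quad\text{if and only if}\quad t'=t\ \text{ and }\ S\subseteq A. \tag{2}$$

Let $\Pi$ be the convex hull of these vectors. The set $A$ will encode the choices of the exceptional people, and $t$ will be the stage.

Our building block is a *wheel*, a variant of the cyclic example of Gale and Shapley [7]. Let $p=2R+1$. A wheel has men $m(i,\epsilon)$ and women $w(i,\epsilon)$, where $i\in\mathbb Z_p$ and $\epsilon\in\mathbb Z_2$. For $0\le r<R$ and $\delta\in\{0,1\}$, the pair

$$\bigl(m(i,\epsilon),\ w(i+2r,\epsilon+\delta)\bigr)$$

is *allowed* and has *level* $2r+\delta$. The pairs of level $e$ form a perfect matching $\pi_e$, and these $2R$ matchings are disjoint. Men prefer lower levels and women prefer higher levels. The level of a person married in the wheel is the level of that marriage.

For $0\le r<R$ and $y\in\{0,1\}^{\mathbb Z_p}$, the *state* $(r,y)$ is the matching that marries $m(u-r,\epsilon)$ to $w(u+r,\epsilon+y(u))$ for all $u$ and $\epsilon$. We call $r$ its *epoch*. In this state,

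$$m(u-r,\epsilon)\ \text{ and }\ w(u+r,\epsilon)\ \text{ have level }\ 2r+y(u). \tag{3}$$

**Lemma 2.** *A perfect matching of a wheel by allowed pairs is blocked by no allowed pair if and only if it is a state.*

**Proof.** An allowed pair of level $e$ blocks exactly when the man's level is above $e$ and the woman's is below $e$. This cannot happen in a state, where levels differ by at most one.

Conversely, suppose no allowed pair blocks, and fix $1\le r<R$. Let $X$ and $Y$ be the sets of men and of women with level at least $2r$, so that $|X|=|Y|$. Let $m\in X$ and $e\in\{2r-1,2r\}$. If $\pi_e(m)$ is his wife, she is in $Y$. If not, his level is above $e$ and hers differs from $e$. Since they do not block, hers is above $e$, and again she is in $Y$. Hence
$$\pi_{2r-1}(X)=Y=\pi_{2r}(X).$$

It follows that $X$ is invariant under $\pi_{2r}^{-1}\pi_{2r-1}$, which sends $m(i,\epsilon)$ to $m(i-2,\epsilon+1)$. As $p$ is odd, this permutation is a single cycle. So $X$ is empty or contains every man. Since this holds for each $r$, all levels lie in one set $\{2r,2r+1\}$. The pairs of these two levels form $p$ disjoint four-cycles, whose perfect matchings are the states of epoch $r$. □

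Take one wheel for each $S\in\mathcal S$, one for each $d\in D$ and one for each $\sigma\in\{1,\dots,K\}$. The wheels $d$ and $\{d\}$ are different. We write $m_\lambda(i,\epsilon)$ and $w_\lambda(i,\epsilon)$ for the members of wheel $\lambda$. Modify the last $K$ wheels as follows.

(a) If $\sigma\le k+s$, replace the man $m_\sigma(0,0)$ by *copies* $c_{\sigma,A}$, one for each $A\in\mathcal A_\sigma$. If $\sigma>k+s$, do the same with the woman $w_\sigma(0,0)$. Each copy inherits the allowed pairs of the person replaced, with their levels.

(b) Give each copy a new person of the opposite sex, its *sweetheart*. The two form an allowed pair, and the copy ranks the sweetheart first.

(c) If $\sigma\le k$, add one more man, the *suitor*. He forms an allowed pair with each sweetheart of wheel $\sigma$, and these sweethearts are tied at the head of his list. Each of them ranks the suitor first and her own copy second. If $\sigma>k$, each sweetheart ranks his or her own copy first.

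There are now
$$2p(B+|D|+K)+\sum_\sigma|\mathcal A_\sigma|-s$$
people of each sex. We have $K\le|D|\le B$ and $2p\le 6R$. So, provided that

$$n\ \ge\ 18BR+\sum_\sigma|\mathcal A_\sigma|, \tag{4}$$

we can bring the number up to $n$ by adding allowed couples who rank each other first.

The wheels communicate through the pairs in Table 1, which we call *guards*. Each guard has a *type* $(\alpha,\beta)$. In the table, the wheels are arranged in any cyclic order and $\lambda^+$ follows $\lambda$. The indices $r$ and $u$ range over $\{0,\dots,R-1\}$, subject to the stated conditions.

**Table 1**

| Row | Man | Woman | Condition | Type |
|---|---|---|---|---|
| 1 | $m_\lambda(r,1)$ | $w_{\lambda^+}(r,1)$ | $r\ge1$ | $(2r,\,2r-1)$ |
| 2 | $m_\emptyset(u-r,0)$ | $w_\emptyset(u-1+r,0)$ | $u\ge1$ | $(2r+1,\,2r)$ |
| 3 | $m_S(u-r,0)$ | $w_\emptyset(u+r,0)$ | $S\ne\emptyset$ | $(2r+1,\,2r)$ |
| 4 | $m_S(u-r,0)$ | $w_d(r,0)$ | $d\in S$ | $(2r+1,\,2r)$ |
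| 5 | $c_{\sigma,A}$ | $w_d(r,0)$ | $\sigma\le k+s,\ d\in A$ | $(2r,\,2r)$ |
| 6 | $m_d(-r,0)$ | $c_{\sigma,A}$ | $\sigma>k+s,\ d\in D_\sigma\setminus A$ | $(2r+1,\,2r+1)$ |

No pair is listed twice. Only row 1 uses people with $\epsilon=1$, and otherwise the wheels of the two people determine the row. Within a row, the two people determine all the parameters, because $p$ is odd and exceeds $R$.

Moreover, no guard is an allowed pair. Only row 2 stays within one wheel, and its index difference $2r-1$ is congruent modulo $2R+1$ to none of $0,2,\dots,2R-2$.

We now complete the lists. A man of a wheel treats a guard of type $(\alpha,\beta)$ as if it had level $\alpha-\frac12$, and a woman treats it as if it had level $\beta+\frac12$. Mates with equal levels are put in any strict order, and a copy keeps the sweetheart in first place. Everyone ranks all mates not yet mentioned last, in any strict order. Thus only the suitors have ties. For two people who are each married within their wheels,

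$$\text{a guard of type }(\alpha,\beta)\text{ blocks}\iff\text{his level is}\ge\alpha\text{ and hers is}\le\beta. \tag{5}$$

Call a matching *proper* if it uses only allowed pairs and marries everyone, except possibly sweethearts of the wheels $\sigma>k$.

In a proper matching, wheel $\sigma$ has $2p$ people of one sex and $2p-1$ uncopied people of the other, all of whom must marry within the wheel. So exactly one copy marries within the wheel. We call it *active* and denote it by $c_{\sigma,A_\sigma}$. The other copies marry their sweethearts. The sweetheart of the active copy marries the suitor if $\sigma\le k$, and is single otherwise. In particular, a proper matching has exactly $n-s$ couples.

**Lemma 3.** *A proper matching is stable if and only if the wheels, with their active copies, are in states $(r^*,y_\lambda)$ of a common epoch $r^*$ that satisfy the following conditions, where $a_d=y_d(0)$:*

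(i) $y_\emptyset(0)\ge y_\emptyset(1)\ge\dots\ge y_\emptyset(R-1)$;

(ii) $y_S(u)\le y_\emptyset(u)$ *and* $y_S(u)\le a_d$, *whenever* $0\le u<R$ *and* $d\in S\in\mathcal S$;

(iii) $a_d=1$, *whenever* $\sigma\le k+s$ *and* $d\in A_\sigma$;

(iv) $a_d=0$, *whenever* $\sigma>k+s$ *and* $d\in D_\sigma\setminus A_\sigma$.

**Proof.** A pair that is neither allowed nor a guard cannot block, since its members rank each other below all their allowed mates. Suitors, inactive copies and the added couples have first choices, so they cannot block. An active copy does not block with its sweetheart, who is either single or married to the suitor. Only the allowed pairs within the wheels and the guards remain.

By Lemma 2, none of the former blocks if and only if every wheel is in a state. Assume this. By (5), no guard of row 1 blocks if and only if the epoch of each wheel is at most that of the next. Since the order is cyclic, this means that there is a common epoch $r^*$.

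Given a common epoch, consider a guard of rows 2–6 with parameter $r$. If it blocks, the man's condition in (5) gives $r^*\ge r$ and the woman's gives $r^*\le r$. So only the guards with $r=r^*$ matter. By (3) and (5), those of row 2 fail to block exactly when (i) holds. In the same way, rows 3 and 4 give (ii), row 5 gives (iii) and row 6 gives (iv). □

The guards impose only one-sided conditions. We turn these into equalities by passing to a face.

**Lemma 4.** *If (4) holds, then $\Pi$ is a linear image of a face of the polytope $P_s$ of this market.*

**Proof.** For $\lambda\in\mathcal S\cup D$ and $0\le r,u<R$, let
$$\xi_\lambda(r,u)=x\bigl(m_\lambda(u-r,0),\,w_\lambda(u+r,1)\bigr),$$
and set $\xi_\lambda(r,R)=0$. At a proper stable matching, $\xi_\lambda(r,u)$ equals $y_\lambda(u)$ if $r=r^*$ and is zero otherwise, for $u<R$. We may therefore regard $y_\lambda(u)=\sum_r\xi_\lambda(r,u)$ and $a_d$ as linear functions of $x$.

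Let $g_0(x)$ be the sum of $x$ over the pairs that are not allowed, plus the number of unmarried people other than sweethearts of the wheels $\sigma>k$. This is an affine function, nonnegative on $P_s$. It vanishes on a face $F_0$ whose vertices are the proper stable matchings.

Next let
$$g_1(x)=\bigl(1-y_\emptyset(0)\bigr)+\sum_{\sigma\le k+s}\Bigl(\sum_{d\in D_\sigma}a_d-h\Bigr)+\sum_{\sigma>k+s}\Bigl(h-\sum_{d\in D_\sigma}a_d\Bigr).$$
Since $|A_\sigma|=h$, conditions (iii) and (iv) show that every bracket is nonnegative on $F_0$. Let $F_1$ be the face of $F_0$ on which $g_1=0$. Its vertices are those for which $y_\emptyset(0)=1$ and $a$ is the incidence vector of $A=A_1\cup\dots\cup A_K$. By (i), such a vertex has an index $u^*\in\{0,\dots,R-1\}$ such that, for $0\le u<R$, we have $y_\emptyset(u)=1$ exactly when $u\le u^*$.

Every $A\in\mathcal A$ contains the same number $b=\sum_{j\le q}\binom{Kh}{j}$ of members of $\mathcal S$. By (ii), every term of
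$$g_2(x)=\sum_{u=0}^{R-1}\Bigl(b\,y_\emptyset(u)-\sum_{S\in\mathcal S}y_S(u)\Bigr)$$
is nonnegative on $F_1$. Let $F_2$ be the face of $F_1$ on which $g_2=0$. Its vertices are those at which, for $0\le u<R$ and $S\in\mathcal S$,

$$y_S(u)=1\quad\text{if and only if}\quad u\le u^*\text{ and }S\subseteq A. \tag{6}$$

Define a linear map $z$ by
$$z(x)\bigl((r,u),S\bigr)=\xi_S(r,u)-\xi_S(r,u+1).$$
By (6), it sends such a vertex to $z^{t,A}$, where $t=(r^*,u^*)$.

Finally, every pair $(t,A)$ occurs. Activate the copies named by $A$ and put every wheel in epoch $r^*$. Let $a$ be the incidence vector of $A$, define $y_S(u)$ by (6), and set all remaining bits to zero. By Lemma 3 the resulting proper matching is stable, and it lies in $F_2$. Hence $z(F_2)=\Pi$. □

## 4. Lower bounds

The next lemma is due to Kaibel and Weltge [12]. We include a proof for completeness.

**Lemma 5.** *Let $\mathcal G$ and $\mathcal Y$ be families of subsets of a finite set $X$, with $|G\cap Y|\ne1$ for all $G\in\mathcal G$ and $Y\in\mathcal Y$. Then at most $2^{|X|}$ pairs in $\mathcal G\times\mathcal Y$ are disjoint.*

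**Proof.** We use induction on $|X|$, the empty case being clear. Fix $e\in X$. Let $\mathcal G_0$ consist of the members of $\mathcal G$ that avoid $e$, and let $\mathcal G_*=\{G\setminus\{e\}:G\in\mathcal G\}$. Define $\mathcal Y_0$ and $\mathcal Y_*$ likewise. Both $\mathcal G_*\times\mathcal Y_0$ and $\mathcal G_0\times\mathcal Y_*$ satisfy the hypothesis on $X\setminus\{e\}$.

A disjoint pair $(G,Y)$ on $X\setminus\{e\}$ has three disjoint extensions to $X$: itself, $(G\cup\{e\},Y)$ and $(G,Y\cup\{e\})$. The last two cannot both lie in $\mathcal G\times\mathcal Y$, since $G\cup\{e\}$ and $Y\cup\{e\}$ share exactly one element. If one extension lies in $\mathcal G\times\mathcal Y$, then $(G,Y)$ lies in at least one of the two smaller products. If two do, then $(G,Y)$ is one of them, and it lies in both smaller products. The total is therefore at most $2\cdot2^{|X|-1}$. □

**Lemma 6.** *If $q\ge2$ and $R\ge2$, then $\operatorname{xc}(\Pi)\ge R^2|\mathcal A|\,2^{-Kh-2}$.*

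**Proof.** Let $X$ be the disjoint union of $D$ and $T$. Associate with $z^{t,A}$ the set $G=A\cup\{t\}$, which has $Kh+1$ elements. For fixed $Y\subseteq X$ and $t$, the quantity $(1-|G\cap Y|)^2$ is a polynomial of degree at most two in the incidence vector of $A$. By (2), there is therefore a linear function $\phi_Y$ with
$$\phi_Y(z^{t,A})=(1-|G\cap Y|)^2\qquad\text{for all }t\text{ and }A.$$
In particular, $\phi_Y$ is nonnegative on $\Pi$.

Suppose $\Pi$ is an affine image of a polyhedron with $f$ inequalities, and choose a preimage of each $z^{t,A}$. Let $\theta_i(G)\ge0$ be the slack of the $i$th inequality at this preimage, and put $\theta_0(G)=1$. By Farkas' lemma there are numbers $\gamma_i(Y)\ge0$ such that
$$(1-|G\cap Y|)^2=\sum_{i=0}^{f}\theta_i(G)\,\gamma_i(Y).$$

For each $i$, the families $\{G:\theta_i(G)>0\}$ and $\{Y:\gamma_i(Y)>0\}$ satisfy the hypothesis of Lemma 5. Every disjoint pair $(G,Y)$ lies in one of these $f+1$ products. Counting disjoint pairs gives
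$$R^2|\mathcal A|\,2^{|X|-Kh-1}\le(f+1)\,2^{|X|}.$$
Since $\Pi$ has more than one point, $f\ge1$, and so $f+1\le2f$. □

Small $h$ makes Lemma 6 nearly lossless, while large $h$ keeps $D$ small and leaves room for large $R$ in (4). Balancing the two gives our main result.

**Theorem 1.** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, and let $k,s\ge0$ and $\ell\ge1$ be integers with $1\le K=k+2s\le n^{1/3}$ and $k\ell\le n$. Then some $(k,\ell)$-market satisfies*
$$\operatorname{xc}(P_s)\ \ge\ n^2\,\ell^k\binom ns^2\,2^{-C\left(K+\sqrt{K\log n}\right)}.$$
*In this market the women's lists are strict, and each man has at most one tie, which is at the head of his list.*

**Proof.** See Appendix. □

**Corollary.** *Fix $k,s\ge0$, not both zero. Over all markets in which at most $k$ people have ties, the largest value of $\operatorname{xc}(P_s)$ is at least $n^{k+2s+2-o(1)}$ and at most $O(n^{k+2s+2})$.*

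**Proof.** For the upper bound, apply Lemma 1 with $\ell=n$. For the lower bound, apply Theorem 1 with $\ell=\lfloor n/k\rfloor$, or with $\ell=1$ if $k=0$. □

One may ask whether methods other than linear programming can do better. The *Strong Exponential Time Hypothesis* (SETH) asserts that there is no $\eta>0$ such that, for every $q$, satisfiability of formulas with $\nu$ variables and at most $q$ literals per clause can be decided in time $O(2^{(1-\eta)\nu})$.

**Theorem 2.** *Fix $k,s\ge0$, not both zero. Consider markets in which at most $k$ people have ties and each marriage has an integer value, bounded in absolute value by a polynomial in $n$. A stable matching of greatest total value among those with at least $n-s$ couples can be found in time $n^{k+2s+2+o(1)}$. If SETH holds, it cannot be found in time $O(n^{k+2s+2-\eta})$ for any $\eta>0$, even when the values are $O(n^6)$ in absolute value.*

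**Proof.** See Appendix. □

## 5. Conclusions

For a fixed number of exceptions, each indifferent person and each single person adds exactly one to the worst-case exponent of the size of a linear description. Combining copies of Vande Vate's program is therefore optimal up to a factor $2^{O(K+\sqrt{K\log n})}$, in the range of Theorem 1. We do not know whether this factor is needed.

Our size bounds concern exact linear formulations, and Theorem 2 concerns general values rather than cardinality. We also do not know the corresponding exponent for roommates instances that become bipartite when $k$ people are removed.

## Appendix

**Proof of Theorem 1.** We use the market of Section 3 with
$$q=2,\qquad h=12+\Bigl\lceil\sqrt{(\log n)/K}\,\Bigr\rceil,\qquad |D_\sigma|=h\,\lceil n^{1/h}\rceil .$$
Each $D_\sigma$ has at least $\lceil n^{1/h}\rceil^h\ge n$ subsets of size $h$. So we may choose the families with
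$$|\mathcal A_\sigma|=\lceil \ell/8\rceil\quad(\sigma\le k),\qquad |\mathcal A_\sigma|=\lceil n/(16s)\rceil\quad(\sigma>k).$$
The only ties are those of the suitors, and they have at most $\ell$ members. For large $n$,
$$\sum_\sigma|\mathcal A_\sigma|\le n/8+n/8+K\le n/2 .$$

Next,
$$B\le|D|^2\le4K^2h^2n^{2/h}. \tag{7}$$
Since $K\le n^{1/3}$ and $12\le h\le13+\sqrt{\log n}$, this gives $B=O(n^{5/6}\log n)$, uniformly in $k$, $s$ and $\ell$. Put $R=\lfloor n/(36B)\rfloor$. For large $n$ we have $R\ge2$ and $R\ge n/(72B)$, and (4) holds.

Using $\binom ns\le(3n/s)^s$ when $s\ge1$, we obtain
$$|\mathcal A|\ \ge\ 48^{-K}\,\ell^k\binom ns^2 .$$
Lemmas 4 and 6 now give
$$\operatorname{xc}(P_s)\ \ge\ \operatorname{xc}(\Pi)\ \ge\ \frac{E}{72^2\,B^2\,48^K\,2^{Kh+2}} .$$
By (7), the logarithm of the denominator is $O(Kh+(\log n)/h)$. Our choice of $h$ gives
$$Kh\le13K+\sqrt{K\log n}\qquad\text{and}\qquad(\log n)/h\le\sqrt{K\log n},$$
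which proves the theorem. □

**Proof of Theorem 2.** The proof of Lemma 1 reduces the problem to $O(n^K)$ ordinary optimal stable marriage problems. Each of these reduces, in time $O(n^2)$, to a minimum cut problem with $O(n^2)$ arcs (Gusfield [8]; Irving, Leather and Gusfield [10]). With polynomially bounded integer capacities, such a problem can be solved in time $n^{2+o(1)}$ (van den Brand et al. [5]). This proves the upper bound.

For the lower bound, fix $q$ and take a formula on $\nu$ variables whose clauses are distinct and have at most $q$ literals. After adding unused variables we may assume that $\nu=(K+2)h$. Form $K$ groups of $h$ variables. Put $R=2^h$, and identify $T$ with the assignments to the other $2h$ variables.

Let $D_\sigma$ be the set of $2h$ literals on group $\sigma$. For each assignment to this group, put into $\mathcal A_\sigma$ the set of $h$ literals that it makes false. The pairs $(t,A)$ then correspond to the assignments to all the variables. Build the market of Section 3 with
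$$n=(18B+K)\,2^h .$$
Then (4) holds. Since $B\le(2Kh+1)^q$, we have $n=2^hh^{O(1)}$.

For a clause $\Gamma$, viewed as a set of literals, let $T_\Gamma$ be the set of $t\in T$ that make every literal of $\Gamma\setminus D$ false. The assignment $(t,A)$ violates $\Gamma$ exactly when $t\in T_\Gamma$ and $\Gamma\cap D\subseteq A$. Take $z$, $g_0$, $g_1$, $g_2$ and $F_2$ from the proof of Lemma 4, and set
$$v(x)=\sum_\Gamma\ \sum_{t\in T_\Gamma}z(x)(t,\Gamma\cap D).$$
At a vertex of $F_2$, this linear function counts the clauses violated by the corresponding assignment. Every assignment occurs at some vertex.

For large $h$ there are at most $n$ clauses. Each of $g_0$, $g_1$, $g_2$ and $v$ then has integer coefficients and constant term of absolute value at most $2n$. Its absolute value at a matching is therefore at most $4n^2$. Put $U=8n^2$ and
$$\Phi=U^3g_0+U^2g_1+Ug_2+v .$$

At a vertex of $P_s$ outside $F_2$, the first of $g_0,g_1,g_2$ that does not vanish is a positive integer. Its term outweighs all the later terms, so $\Phi>0$. On $F_2$ we have $\Phi=v$. Hence the minimum of $\Phi$ over $P_s$ is zero if and only if the formula is satisfiable.

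Take the negated coefficients of $\Phi$ as the values of the marriages. They are $O(n^6)$ in absolute value, and the market and its values can be written down in time $n^{2+o(1)}$.

Suppose an optimal matching could be found in time $O(n^{K+2-\eta})$, where we may assume $0<\eta<1$. Since $K\ge1$, we could then decide satisfiability in time
$$2^{h(K+2-\eta)}h^{O(1)}=2^{(1-\eta/(K+2))\nu}\,\nu^{O(1)} .$$
The saving $\eta/(K+2)$ does not depend on $q$, which contradicts SETH. □

## References

[1] D. Avis and H.R. Tiwary, "Compact linear programs for 2SAT", arXiv:1702.06723 (2017).

[2] E. Balas, "Disjunctive programming: Properties of the convex hull of feasible points", *Discrete Appl. Math.* **89**, 3–44 (1998).

[3] F. Bauckholt and L. Sanità, "On the diameter of the polytope of the stable marriage with ties", arXiv:2003.10277 (2020).

[4] C. Blair, "Every finite distributive lattice is a set of stable matchings", *J. Combinatorial Theory* **A37**, 353–356 (1984).

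[5] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow", *Proc. FOCS* (2023).

[6] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization", *J. ACM* **62** (2), Article 17 (2015).

[7] D. Gale and L.S. Shapley, "College admissions and the stability of marriage", *American Math. Monthly* **69**, 9–15 (1962).

[8] D. Gusfield, "Three fast algorithms for four problems in stable marriage", *SIAM J. Computing* **16**, 111–128 (1987).

[9] D. Gusfield, R.W. Irving, P. Leather and M. Saks, "Every finite distributive lattice is a set of stable matchings for a small stable marriage instance", *J. Combinatorial Theory* **A44**, 304–309 (1987).

[10] R.W. Irving, P. Leather and D. Gusfield, "An efficient algorithm for the 'optimal' stable marriage", *J. ACM* **34**, 532–543 (1987).

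[11] R.W. Irving and P. Leather, "The complexity of counting stable marriages", *SIAM J. Computing* **15**, 655–667 (1986).

[12] V. Kaibel and S. Weltge, "A short proof that the extension complexity of the correlation polytope grows exponentially", *Discrete Comput. Geom.* **53**, 397–401 (2015).

[13] M. Kwan, L. Sauermann and Y. Zhao, "Extension complexity of low-dimensional polytopes", arXiv:2006.08836 (2020).

[14] Y. Liu, P. Tang and W. Fang, "Internally stable matchings and exchanges", *Proc. AAAI* (2014).

[15] D.F. Manlove, R.W. Irving, K. Iwama, S. Miyazaki and Y. Morita, "Hard variants of stable marriage", *Theoret. Comput. Sci.* **276**, 261–279 (2002).

[16] D. Marx and I. Schlotter, "Parameterized complexity and local search approaches for the stable marriage problem with ties", *Algorithmica* **58**, 170–187 (2010).

[17] S. Miyazaki and S. Tamaki, "A single-exponential time algorithm for the maximum-cardinality weakly stable matching problem with ties and incomplete lists", arXiv:2610.39764 (2026).

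[18] J.H. Vande Vate, "Linear programming brings marital bliss", *Oper. Res. Letters* **8**, 147–153 (1989).

[19] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications", *Theoret. Comput. Sci.* **348**, 357–365 (2005).

[20] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", *J. Comput. System Sci.* **43**, 441–466 (1991).
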